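# Every Fourier Encoder of Prime Length Robustly Attains the Information Dimension of Sparse and Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust linear compression at the Rényi information dimension is usually obtained from random matrices. We show that, for two classes of memoryless sources and large prime blocklength $n$, it is achieved by every symmetric set of at least $Rn$ Fourier coefficients, for any fixed $R$ above the information dimension. A source with finitely many real values is recovered exactly, with probability at least $1-1/n$, by a decoder whose Lipschitz constant is a power of $\log n$. Some power of $\log n$ is necessary. A sparse source whose nonzero entries have a density and finite variance is recovered exactly with probability $1-\epsilon$, and to accuracy $\epsilon$ under adversarial noise of a level that depends neither on $n$ nor on the frequencies. Both results fail for blocklengths with a bounded divisor. The decoders are not claimed to be efficient.**

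***Index Terms*—Analog compression, compressed sensing, geometry of numbers, partial Fourier matrices, Rényi information dimension, super-resolution.**

## I. Introduction

### A. Motivations From Fourier Imaging

Wu and Verdú [1] showed that the optimal rate of almost lossless linear compression of a discrete-continuous memoryless source is its information dimension $d(X)$. They singled out linear encoding together with robust decoding as the main goal of the theory. Robust schemes at this rate were later obtained from Gaussian matrices [2] and from spatially coupled random matrices [3].

In imaging, however, the measurements are often Fourier coefficients, and the instrument decides which ones are available. The theory of compressed sensing typically samples frequencies at random [4], as do the studies of Fourier-type encoders near the information-theoretic limit [5], [6]. This leaves open a basic question: which *prescribed* sets of frequencies attain $d(X)$ robustly?

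For prime blocklengths, and for sparse or finite-alphabet sources, we prove that all sufficiently large sets do.

### B. Earlier Work on Prescribed Frequencies

Without noise, much follows from algebra. By Chebotarëv's theorem, every minor of a Fourier matrix of prime order is nonzero [7], which gives uniqueness for sparse vectors [4]. A binary vector of prime length is determined by two Fourier coefficients [8]. These facts give no useful robustness, and contiguous Fourier submatrices are exponentially ill-conditioned [9].

The uncertainty principles of Candès and Romberg [10] and Tropp [11] allow one arbitrary set and one random set. Applied to an arbitrary set of missing frequencies and a random support, they require all but $o(n)$ frequencies to be observed. Theorems of Szegő type show that finitely valued sequences with a spectral gap are rigid [12]. They concern a fixed arc, whereas our frequency sets may vary arbitrarily with $n$. Symmetry is known to force optimal erasure thresholds for doubly transitive codes [13], but a general frequency set has only translation and reflection symmetry.

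### C. Approach

For finite alphabets, confusable differences are short vectors of a lattice whose metric depends on the frequencies. The reverse Minkowski theorem of Regev and Stephens-Davidowitz [14] shows that short vectors are rare modulo a canonical dense sublattice. We determine that sublattice from the arithmetic of the cyclotomic field.

For sparse sources, we show that an arbitrary Fourier encoder has few small singular values on a random support. A counterexample would converge to two band-limited functions on a torsion-free group, with disjoint spectra and too many zeros. A volume argument in the style of [2] then handles the unknown support.

### D. Organization of the Paper

Section II fixes notation and Section III states the results. Section IV treats finite alphabets. Section V proves the singular value estimate, which Section VI applies to sparse sources. Section VII lists what remains open, and the Appendix proves two negative results.

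## II. Notations

- Vectors in $\mathbb R^n$ are indexed by $\mathbb Z_n$. The Euclidean norm is $\|\cdot\|$, and $\delta_i$ is the $i$th basis vector.
- $\mathbb R^J$ is the space of vectors supported on $J$, and $1_J$ is the orthogonal projection onto it.
- With $\zeta=e^{2\pi i/n}$, put $\hat x(\omega)=n^{-1/2}\sum_jx_j\zeta^{j\omega}$. The same formula applies when the $x_j$ are vectors.
- A *$\rho$-random* set contains each element independently with probability $\rho$.
- Logarithms are to base 2.

## III. Definitions and Main Results

### A. Fourier Encoders

*Definition 1:* Let $\Omega=-\Omega\subset\mathbb Z_n$. The *Fourier encoder* $P$ is the orthogonal projection of $\mathbb R^n$ that retains the frequencies in $\Omega$, so that
$$\|Px\|^2=\sum_{\omega\in\Omega}|\hat x(\omega)|^2 .$$
Its *rate* is $|\Omega|/n$.

Observing $Px$ amounts to taking $|\Omega|$ orthonormal real measurements. Throughout, $X^n$ consists of independent copies of $X$. Decoders may depend on $\Omega$ and on the law of $X$. The phrase "sufficiently large $n$" never depends on $\Omega$.

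### B. Coding Theorems

A finitely valued source has $d(X)=0$.

*Theorem 1 (Finite Alphabets: Lipschitz Decoding):* Let $X$ take finitely many real values, and let $0<R\le1$. There is a constant $C$ with the following property. For all sufficiently large primes $n$ and every Fourier encoder $P$ of rate at least $R$, some $(\log n)^C$-Lipschitz decoder $g$ satisfies
$$\mathbb P\{g(PX^n)\ne X^n\}\le 1/n .$$

*Proof:* See Section IV. □

We call $X$ *sparse with density $\rho$* if it equals $0$ with probability $1-\rho$ and otherwise has an absolutely continuous law $\nu$ of finite variance. Then $d(X)=\rho$ [1, Th. 1].

*Theorem 2 (Sparse Sources: Stable Decoding):* Let $X$ be sparse with density $\rho$, let $0<\rho<R\le1$, and let $0<\epsilon<1$. There is $\sigma>0$ with the following property. For all sufficiently large primes $n$ and every Fourier encoder $P$ of rate at least $R$, there is a Borel decoder $g$ such that, with probability at least $1-\epsilon$,
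$$g(PX^n)=X^n\qquad\text{and}\qquad\sup_{\|e\|\le\sigma\sqrt n}\|g(PX^n+e)-X^n\|\le\epsilon\sqrt n .$$

*Proof:* See Section VI. □

The threshold $\rho$ cannot be lowered by any linear encoder [1, Th. 6].

For $J\subset\mathbb Z_n$, the restriction of $P$ to $\mathbb R^J$ has $|J|$ singular values. Let $\operatorname{def}_\eta(J)$ count those that are at most $\eta$. Theorem 2 rests on the following estimate.

*Theorem 3 (Random Supports):* Let $0<\rho<R\le1$ and $\epsilon>0$. There is $\eta>0$ such that, for all sufficiently large primes $n$ and every Fourier encoder of rate at least $R$, a $\rho$-random set $T$ satisfies $\mathbb E\operatorname{def}_\eta(T)\le\epsilon n$.

*Proof:* See Section V. □

### C. Limits of the Coding Theorems

*Proposition 1:*

1. Let $X$ be finitely valued and nonconstant, let $0<R<1$, and take $\Omega=\{\omega:|\omega|\le\lceil Rn/2\rceil\}$. For large $n$, every decoder with block error probability at most $1/3$ has Lipschitz constant at least $c\sqrt{\log n}$, where $c=c(X,R)>0$.
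2. Let $X$ be nonconstant and either finitely valued or sparse. Let $n\to\infty$ through multiples of a fixed integer $a\ge2$. There are Fourier encoders of rate $1-1/a$ and a constant $c>0$ such that, for any decoders, $\mathbb P\{\|g(PX^n)-X^n\|\ge c\sqrt n\}\to1$.

*Proof:* See the Appendix. □

## IV. Lipschitz Decoding of Finite-Alphabet Sources

Let $\alpha_1,\dots,\alpha_q$ be the distinct values of $X$, where we may assume $q\ge2$, and put $\alpha=(\alpha_1,\dots,\alpha_q)$. We work in $(\mathbb R^q)^n$ with the lattice $\mathcal L=(\mathbb Z^q)^n$.

### A. Geometry of Numbers

A subspace $U$ is *rational* if it is spanned by vectors of $\mathcal L$. Write $\operatorname{cov}(U)$ for the covolume of $U\cap\mathcal L$ in $U$, with $\operatorname{cov}(0)=1$. In the standard norm, $\operatorname{cov}(U)\ge1$.

Let $\sin(U,U')$ be the product of the sines of the nonzero principal angles between two subspaces. For rational subspaces, in any Euclidean norm,
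$$\operatorname{cov}(U+U')\operatorname{cov}(U\cap U')\le\operatorname{cov}(U)\operatorname{cov}(U')\sin(U,U').\tag{1}$$
Indeed, projecting away from $U\cap U'$ shows that equality holds if $\operatorname{cov}(U+U')$ is replaced by the covolume of the sublattice $(U\cap\mathcal L)+(U'\cap\mathcal L)$.

*Lemma 1 (Reverse Minkowski Theorem [14]):* Suppose that a lattice has rank at most $N$ and that all its sublattices have covolume at least 1. With $t=10(\log N+2)$, the sum of $e^{-\pi t^2\|y\|^2}$ over its nonzero vectors $y$ is at most $1/2$.

Call a subspace *cyclic* if it is rational, is invariant under the cyclic shift, and consists of vectors with $\sum_jz_j=0$.

Let $n$ be an odd prime, let $K=\mathbb Q(\zeta)$, and let $\phi_u$ be the automorphism $\zeta\mapsto\zeta^u$. The map $z\mapsto\sum_jz_j\zeta^j$ identifies the rational vectors of sum zero with $K^q$, and it turns the shift into multiplication by $\zeta$. Hence cyclic subspaces $U$ correspond to $K$-subspaces $W\subset K^q$.

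The Fourier transform identifies the complexification of $U$ with an orthogonal sum $\bigoplus_{\omega\ne0}U(\omega)$. The *fiber* $U(\omega)\subset\mathbb C^q$ is spanned by $\phi_\omega(W)$ and has dimension $\dim_KW$.

For $u\neq0$, the dilation $(D_uz)_j=z_{j/u}$ is an isometry of $\mathcal L$ and corresponds to $\phi_u$. The subspace $D_uU$ is cyclic, with fibers $U(u\omega)$.

The next lemma is a case of the principle that ramification forces large height [17].

*Lemma 2:* If $U$ is cyclic and the group $\{u:D_uU=U\}$ has index $D>1$ in $\mathbb Z_n^\times$, then $\operatorname{cov}(U)\ge n^{(n-1)/(2D)}$.

*Proof:* Let $w$ be a vector of Plücker coordinates of $W$, and let $\mathfrak a$ be the fractional ideal they generate. The height of $W$ is
$$H(W)=N(\mathfrak a)^{-1}\prod_{\omega\ne0}\|\phi_\omega w\|.$$
By Schmidt's formula [16, Th. 1], in the Minkowski embedding the covolume of $W\cap\mathbb Z[\zeta]^q$ is $H(W)$ times the covolume of $\mathbb Z[\zeta]^{\dim W}$. Integer vectors of sum zero in $\mathbb R^n$ correspond to $(1-\zeta)\mathbb Z[\zeta]$ and have covolume $\sqrt n$. Therefore
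$$\operatorname{cov}(U)=n^{(\dim W)/2}H(W)\ge H(W).$$

The prime ideal $\mathfrak p=(1-\zeta)$ has norm $n$ and is totally ramified. Divide $w$ by a coordinate of least $\mathfrak p$-adic valuation. Then one coordinate is 1, all coordinates are $\mathfrak p$-integral, and $\mathfrak a$ has valuation zero at $\mathfrak p$. Moreover, the coordinates lie in the fixed field $F$ of the stabilizer, and $[F:\mathbb Q]=D$.

Choose $u$ outside the stabilizer, and a coordinate $w_i$ with $\gamma=\phi_uw_i-w_i\ne0$. The Galois group acts trivially modulo $\mathfrak p$, so $\gamma$ has positive valuation. Since $\gamma\in F$, this valuation is at least $[K:F]=(n-1)/D$.

Also, $\gamma$ is a $2\times2$ minor of the pair $(w,\phi_uw)$. It therefore lies in $\mathfrak a\cdot\phi_u\mathfrak a$, and $|\phi_\omega\gamma|\le\|\phi_\omega w\|\,\|\phi_{u\omega}w\|$. Taking norms gives
$$N(\mathfrak a)^2n^{(n-1)/D}\le\prod_{\omega\neq0}|\phi_\omega\gamma|\le\prod_{\omega\ne0}\|\phi_\omega w\|^2 .$$
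Thus $H(W)^2\ge n^{(n-1)/D}$. □

For cyclic $U$, put
$$a_U(\omega)=\max\{|\alpha\cdot v|:v\in U(\omega),\ \|v\|\le1\}.$$
The following lemma says that a subspace of small covolume can hide from the encoder only through approximate relations among the letters themselves.

*Lemma 3:* Given $q$, $R$ and $C_0>0$, there is $C_1$ such that the following holds for all sufficiently large primes $n$, with $\ell=\log n$. Let $|\Omega|\ge Rn$, let $L>0$, and let $U$ be cyclic with
$$\operatorname{cov}(U)\prod_{\omega\in\Omega\setminus\{0\}}\bigl(1+L^2a_U(\omega)^2\bigr)^{1/2}\le\ell^{C_0n}.\tag{2}$$
Then $U\subset W_0^n$ for a subspace $W_0\subset\mathbb R^q$ on which $|\alpha\cdot w|\le\ell^{C_1}\|w\|/L$.

*Proof:* Call a cyclic subspace $V$ *$(r,C)$-flat* if $\operatorname{cov}(V)\le\ell^{Cn}$ and $a_V\le\ell^C/L$ on a set $E$ of at least $r(n-1)$ nonzero frequencies. Every factor in (2) is at least 1. Hence $La_U(\omega)>\ell^{4C_0/R}$ for at most $Rn/4$ frequencies in $\Omega$, and $U$ is $(R/2,4C_0/R)$-flat.

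Let $V$ be $(r,C)$-flat. The average of $|E\cap u^{-1}E|$ over $u\in\mathbb Z_n^\times$ is at least $r^2(n-1)$. So at least a fraction $r^2/2$ of all $u$ satisfy
$$|E\cap u^{-1}E|\ge r^2(n-1)/2.\tag{3}$$

Suppose first that $V'=D_uV\ne V$ for one such $u$. By (1), and because covolumes are at least 1,
$$\operatorname{cov}(V+V')\le\ell^{2Cn},\qquad\prod_{\omega\ne0}\sin\bigl(V(\omega),V(u\omega)\bigr)=\sin(V,V')\ge\ell^{-2Cn}.$$
Put $C'=16C/r^2$. At most $r^2(n-1)/4$ factors of this product are below $\ell^{-C'}$. At any other frequency, each unit vector of $V(\omega)+V(u\omega)$ can be written as $v+v'$ with
$$v\in V(\omega),\quad v'\in V(u\omega),\quad\|v'\|\le\ell^{C'},\quad\|v\|\le2\ell^{C'}.$$
By (3), $V+V'$ is therefore $(r^2/4,\,C+C'+1)$-flat. Its fibers have larger dimension than those of $V$.

Starting from $U$, this enlargement can occur at most $q$ times. We reach an $(r,C)$-flat subspace $V\supset U$ that is fixed by every $u$ satisfying (3). Here $1/r$ and $C$ are bounded in terms of $q$, $R$ and $C_0$.

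The stabilizer of $V$ has index $D\le2/r^2$. For large $n$, Lemma 2 and the bound $\operatorname{cov}(V)\le\ell^{Cn}$ force $D=1$. Thus all fibers of $V$ coincide. By Fourier inversion, $W_0=V(1)\cap\mathbb R^q$ has the required properties. □

### B. Proof of Theorem 1

Write $X_j=\alpha\cdot\xi_j$, where the $\xi_j$ are independent random standard basis vectors of $\mathbb R^q$. For $z\in(\mathbb R^q)^n$, let $\alpha z=(\alpha\cdot z_j)_j\in\mathbb R^n$. With $L$ to be chosen, define
$$\|z\|_*^2=\|z\|^2+L^2\|P(\alpha z)\|^2 .$$
Let $\operatorname{cov}_*$ denote covolume in this norm. Put $t=10(\log(qn)+2)$ and $B=11t$.

*Step 1: The dense sublattice.* As in the canonical filtration of a lattice [15], minimize $\operatorname{cov}_*(U)B^{-\dim U}$ over rational subspaces $U$. The minimum exists and is at most 1. By (1), a sum of minimizers is a minimizer. Let $U$ be the largest one. It is shift-invariant, because the shift preserves $\mathcal L$ and $\|\cdot\|_*$.

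Let $\pi$ be the $*$-orthogonal projection with kernel $U$. By minimality, every rank-$r$ sublattice of $\pi\mathcal L$ has $*$-covolume at least $B^r$. In particular, its nonzero vectors have $*$-norm at least $B$. Apply Lemma 1 to $B^{-1}\pi\mathcal L$. Since $121/16>2\pi$,
$$\sum_{y\in\pi\mathcal L\setminus\{0\}}e^{-\|y\|_*^2/16}\le\tfrac12e^{-\pi t^2}.\tag{4}$$

*Step 2: Its structure.* Averaging over shifts gives $U=U_c\oplus U_0$, where $U_c$ consists of constant vectors and $U_0$ is cyclic. This sum is orthogonal in both norms.

In the standard norm, the projection of $U\cap\mathcal L$ onto $U_c$ is isometric to a sublattice of $n^{-1/2}\mathbb Z^q$. Its covolume is thus at least $n^{-q/2}$ in either norm. Consequently
$$\operatorname{cov}_*(U_0)\le n^{q/2}B^{qn}\le(\log n)^{2qn}$$
for large $n$. The left side equals the left side of (2) for $U_0$, so Lemma 3 applies with $C_0=2q$.

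Let $\Delta=\min_{a\neq b}|\alpha_a-\alpha_b|$. Since $C_1$ does not depend on $L$, we may take $L=4(\log n)^{C_1}/\Delta$. Then
$$U_0\subset W_0^n,\qquad|\alpha\cdot w|\le\Delta\|w\|/4\quad\text{for }w\in W_0.\tag{5}$$

*Step 3: The typical set.* Call a realization $\xi=(\xi_j)$ *typical* if
$$\Bigl\|\sum_j(\xi_j-\mathbb E\xi_j)\Bigr\|\le n^{2/3}\qquad\text{and}\qquad|\langle\xi-\mathbb E\xi,y\rangle|\le\|y\|_*^2/4\quad\text{for all }y\in\pi\mathcal L .$$
The inner product here is the standard one. The variable $\xi_j\cdot y_j$ ranges over an interval of length at most $\sqrt2\|y_j\|$. By Hoeffding's inequality, the condition for a given $y\ne0$ fails with probability at most $2e^{-\|y\|_*^2/16}$. The first condition fails with probability at most $2qe^{-2n^{1/3}/q}$. By (4), $\xi$ is typical with probability at least $1-1/n$ for large $n$.

*Step 4: Separation.* Let $\xi,\xi'$ be typical, and put $x=\alpha\xi$, $x'=\alpha\xi'$, $z=\xi-\xi'$ and $y=\pi z$. Then
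$$\|y\|_*^2=\langle z,y\rangle+L^2\langle P(\alpha z),P(\alpha y)\rangle\le\tfrac12\|y\|_*^2+L\|P(x-x')\|\,\|y\|_* .$$
With distances measured in the standard norm, it follows that
$$\operatorname{dist}(z,U)\le\|y\|_*\le2L\|P(x-x')\|.\tag{6}$$

Suppose that $x$ and $x'$ differ in $s$ positions. At each of these, $\|z_j\|=\sqrt2$ and $|\alpha\cdot z_j|\ge\Delta$. By (5), $\operatorname{dist}(z_j,W_0)\ge\kappa$, where $\kappa=\Delta/(2\|\alpha\|)$.

The projection $\bar z$ of $z$ onto the constant vectors satisfies
$$\|\bar z\|\le n^{-1/2}\min\{\sqrt2\,s,\,2n^{2/3}\}\le2n^{-1/6}\sqrt s .$$
Hence, for large $n$,
$$\operatorname{dist}(z,U)\ge\operatorname{dist}(z-\bar z,U_0)\ge\kappa\sqrt s-\|\bar z\|\ge\kappa\sqrt s/2 .$$
Since $\|x-x'\|\le\|\alpha\|\sqrt{2s}$, inequality (6) gives
$$\|x-x'\|\le\frac{4\sqrt2\,\|\alpha\|L}{\kappa}\,\|P(x-x')\| .$$
Thus $P$ is injective on the typical source vectors, and its inverse there is $(\log n)^{C_1+1}$-Lipschitz for large $n$. Kirszbraun's theorem extends this inverse to the required decoder. □

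## V. Singular Values on a Random Support

### A. Auxiliary Results

Let $\Gamma$ be a countable abelian group. For a measurable subset $S$ of its dual group, let $|S|$ be its normalized Haar measure. Let $PW_S\subset\ell^2(\Gamma)$ be the space of functions whose Fourier transforms vanish off $S$, and let $P_S$ be the orthogonal projection onto it.

*Lemma 4:* Let $\Gamma$ be torsion-free, and let $\Lambda\subset\Gamma$ be $p$-random with $p>|S|$. Almost surely, no nonzero element of $PW_S$ vanishes on $\Lambda$.

*Proof:* Let $A_S$ be the event that some $f\in PW_S$ with $f(0)\ne0$ vanishes on $\Lambda\setminus\{0\}$. It is measurable, since it says that $P_S\delta_0$ is at positive distance from the span of $\{P_S\delta_x:x\in\Lambda\setminus\{0\}\}$.

If the lemma fails, then $\mathbb P(A_S)>0$ by translation invariance. The event that $A_S$ holds after finitely many points are deleted from $\Lambda$ is a tail event, so it has probability 1. Given $\tau>0$, there is thus a deterministic finite set $F\subset\Gamma\setminus\{0\}$ such that $A_S$ holds for $\Lambda\setminus F$ with probability at least $1-\tau$.

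The dual of a torsion-free group is connected. Hence, for each $u\in F$, there are characters $\chi_u$ arbitrarily near the identity with $\chi_u(u)\ne1$. The function
$$\varphi(x)=\prod_{u\in F}\bigl(\chi_u(x)-\chi_u(u)\bigr)$$
vanishes on $F$ but not at $0$. Multiplication by $\varphi$ maps $PW_S$ into $PW_{S'}$, where $S'$ is a union of $2^{|F|}$ small translates of $S$. Translation is continuous in $L^1$, so we can arrange that
$$|S'|\le|S|+\tau,\qquad\mathbb P(A_{S'})\ge1-\tau .$$

We finish with a dimension count in the spirit of Landau [18]. Let $\Lambda_0$ consist of those $x\in\Lambda$ for which some $f_x\in PW_{S'}$ is nonzero at $x$ and vanishes on $\Lambda\setminus\{x\}$. Then $\mathbb P\{0\in\Lambda_0\}\ge p(1-\tau)$.

Pairing with the $f_x$ shows that $P_{S'}1_{\Lambda_0}$ is injective on $\ell^2(\Lambda_0)$. The partial isometry $J$ in its polar decomposition therefore satisfies $J^*J=1_{\Lambda_0}$ and $JJ^*\le P_{S'}$. Since $\mathbb E|J(x,y)|^2$ depends only on $x-y$,
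$$p(1-\tau)\le\sum_x\mathbb E|J(x,0)|^2=\sum_y\mathbb E|J(0,y)|^2\le|S'|\le|S|+\tau .$$
This is impossible for small $\tau$. □

We also use two standard facts about a function $f$ of independent Bernoulli($\rho$) variables [19].

- *Hypercontractivity:* if $f$ is a polynomial of degree at most $m$, then $\mathbb Ef^4\le C(\rho)^m(\mathbb Ef^2)^2$.
- *The Efron–Stein inequality:* $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling the $i$th variable.

### B. Proof of Theorem 3

Suppose the theorem fails. Then there are primes $n_k\to\infty$ and encoders of rate at least $R$ with $\mathbb E\operatorname{def}_{1/k}(T)>\epsilon n_k$. We suppress the index $k$ where possible and pass to subsequences freely. Fix $\rho'\in(\rho,R)$, and let $T'$ be $\rho'$-random.

*Step 1: Two approximate kernels.* Define
$$H=P+1_{T^c},\qquad H'=(I-P)+1_{T'} .$$
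Both have spectrum in $[0,2]$. We may assume that their expected empirical spectral measures converge weakly, to $\mu$ and $\mu'$ respectively.

On $\mathbb R^T$ we have $\langle Hx,x\rangle=\|Px\|^2$, so $\mu(\{0\})\ge\epsilon$. The kernel of $H'$ has dimension at least $|\Omega|-|T'|$, so $\mu'(\{0\})\ge R-\rho'$.

Let $f_m(\lambda)=(1-\lambda/2)^m$, and put
$$g_m=f_m(H)\delta_0,\qquad v_m=f_m(H')\delta_0 .$$
These vectors have norm at most 1. For $m\ge1$ we have $\lambda f_m(\lambda)^2\le1/m$, and so
$$\|Pg_m\|^2+\|1_{T^c}g_m\|^2\le\frac1m,\qquad\|(I-P)v_m\|^2+\|1_{T'}v_m\|^2\le\frac1m.\tag{7}$$

*Step 2: Each entry depends on few sites.* Give site $i$ the weight
$$\sum_{a\ge0}2^{-a}\,\mathbb E\bigl[g_a(i)^2+v_a(i)^2\bigr].$$
The weights sum to at most 4. List the sites as $i_1,i_2,\dots$ in decreasing order of weight, and let $F_l=\{i_1,\dots,i_l\}$. Every site outside $F_l$ has weight at most $4/l$.

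Let $M=I-H/2$, and let $\widetilde M$ result from resampling site $i$. These matrices differ only in the entry $(i,i)$, and by at most $1/2$. Telescoping gives
$$\bigl|(M^m-\widetilde M^m)(x,0)\bigr|\le\tfrac12\sum_{a<m}\bigl|M^{m-1-a}(x,i)\bigr|\,\bigl|\widetilde M^a(i,0)\bigr| .$$
By Cauchy–Schwarz and hypercontractivity, the mean square of the left side is at most
$$C_m\sum_{a<m}\mathbb E\bigl[M^{m-1-a}(x,i)^2\bigr]\,\mathbb E\bigl[g_a(i)^2\bigr].$$
Here $C_m$ denotes a constant depending only on $m$, $\rho$ and $\rho'$.

Sum over $i\notin F_l$, using that each row of a power of $M$ has norm at most 1. The Efron–Stein inequality, applied conditionally on $T\cap F_l$, yields
$$\mathbb E\operatorname{Var}\bigl(g_m(x)\mid T\cap F_l\bigr)\le C_m/l\qquad\text{for every }x.\tag{8}$$
The same holds for $v_m$ and $T'$.

*Step 3: A limit group.* By a diagonal argument, we may assume that every finite integer combination of $i_1,i_2,\dots$ is either zero for all large $k$ or nonzero for all large $k$. Let $\Gamma$ be the group of formal combinations modulo those of the first kind. It is countable and abelian. It is torsion-free because the $n_k$ are primes tending to infinity. For large $k$, any fixed finite subset of $\Gamma$ is identified with a subset of $\mathbb Z_{n_k}$, compatibly with addition.

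We may also assume that the functions $\mathbb E[g_m(x)\mid T\cap F]$ converge as $k\to\infty$, for all $m$, all $x\in\Gamma$ and all finite $F\subset\Gamma$. The limits form a bounded martingale in $F$. It converges to a function $G_m(x;T)$ of a $\rho$-random subset $T$ of $\Gamma$.

By (8), joint moments of finitely many entries $g_m(x)$ and membership indicators converge to those of the limit objects. Translation invariance gives $\mathbb Ef(H)(0,0)\to\int f\,d\mu$ for polynomials $f$. Fatou's lemma and (7) now give
$$\mathbb E\|G_m-G_l\|^2\le\int(f_m-f_l)^2d\mu,\qquad\mathbb E\|1_{T^c}G_m\|^2\le\frac1m,\qquad\mathbb EG_m(0)=\int f_m\,d\mu .$$

The $f_m$ decrease to the indicator of $\{0\}$. So $G_m$ converges in mean square to a random element $G$ of $\ell^2(\Gamma)$. It vanishes on $T^c$, and $\mathbb EG(0)=\mu(\{0\})>0$. In the same way we obtain $V_m\to V$, where $V$ vanishes on $T'$ and $\mathbb EV(0)>0$.

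*Step 4: The spectra are disjoint.* Fix $m\ge1$, $y\in\Gamma$, and finite sets $E\subset F\subset\Gamma$. Couple $T$ and $T'$ on $\mathbb Z_{n_k}$, independently across sites, so that they are independent on $F$ and $T\subset T'$ outside $F$.

Let $v=f_m(H')\delta_y$. Then $v(x)=v_m(x-y;T'-y)$, and $v$ satisfies the bound stated for $v_m$ in (7). Splitting according to $P$ and $I-P$ gives
$$|\langle g_m,v\rangle|\le2/\sqrt m .$$
Every site outside $F$ lies in $T^c$ or in $T'$, so (7) also gives
$$\sum_{x\notin F}|g_m(x)v(x)|\le2/\sqrt m .$$
Consequently
$$\Bigl|\sum_{x\in E}g_m(x)v(x)\Bigr|\le\frac4{\sqrt m}+\|1_{F\setminus E}\,g_m\| .$$

Take expectations, let $k\to\infty$, and then let $F\uparrow\Gamma$. Once $F\supset F_l\cup(F_l+y)$, the finite-site approximations of $g_m(x)$ and $v(x)$ supplied by (8) are independent. We obtain, for *independent* $T,T'\subset\Gamma$,
$$\mathbb E\Bigl|\sum_{x\in E}G_m(x;T)V_m(x-y;T'-y)\Bigr|\le\frac4{\sqrt m}+\bigl(\mathbb E\|1_{E^c}G_m\|^2\bigr)^{1/2}.$$

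By independence and translation invariance, $T'-y$ may be replaced by $T'$. Let $E\uparrow\Gamma$ and then $m\to\infty$. It follows that, almost surely, $G$ is orthogonal to every translate of $V$.

Thus $\hat G\,\overline{\hat V}=0$ almost everywhere. By independence,
$$\mathbb E|\hat G|^2\cdot\mathbb E|\hat V|^2=0$$
almost everywhere on the dual group. Let $S$ be the deterministic set where the first factor is positive. Almost surely, $G\in PW_S$ and $V\in PW_{S^c}$.

Each of $G$ and $V$ is nonzero with positive probability. Lemma 4, applied to $T^c$ and to $T'$, gives
$$|S|\ge1-\rho,\qquad1-|S|\ge\rho' .$$
This contradicts $\rho<\rho'$. □

## VI. Stable Decoding of Sparse Sources

In this section $X$, $\rho$ and $R$ are as in Theorem 2. We write $T$ for the support of $X^n$, and put $s=\rho n+n^{2/3}$.

### A. Auxiliary Results

By interlacing, appending a column to a matrix decreases neither the number of singular values above $\eta$ nor the number at most $\eta$.

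A ball of radius $r\sqrt n$ in $\mathbb R^j$ has volume at most $r^je^{\pi n}$. This follows from $\int e^{-\pi\|x\|^2}dx=1$.

*Lemma 5:* For all $\delta,\tau\in(0,1)$ there is $\sigma>0$ such that the following holds for all sufficiently large primes $n$ and every Fourier encoder of rate at least $R$. With probability at least $1-\tau$,
$$\operatorname{dist}(PX^n,P\mathbb R^{T'})>2\sigma\sqrt n\quad\text{whenever }|T'|\le s\text{ and }|T'\setminus T|\ge\delta n.\tag{9}$$

*Proof:* Fix $\rho'\in(\rho,R)$, and put $\theta=(\rho'-\rho)/(1-\rho)$ and $c=\theta\delta/4$. Form $T^+$ by adding each site outside $T$ independently with probability $\theta$. Then $T^+$ is $\rho'$-random.

By Theorem 3, Markov's inequality and Chebyshev's inequality, there is $\eta>0$ such that, with probability at least $1-\tau/2$,
$$\mathbb E[\operatorname{def}_\eta(T^+)\mid T]\le cn,\qquad|T|\ge\rho n-n^{2/3}.$$
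Fix such a $T$, and any $T'$ as in (9). Put $r(J)=|J|-\operatorname{def}_\eta(J)$. Interlacing gives
$$r(T\cup T')\ge r\bigl(T\cup(T'\cap T^+)\bigr)\ge|T|+|(T'\setminus T)\cap T^+|-\operatorname{def}_\eta(T^+).$$
Averaging over $T^+$ shows that $r(T\cup T')\ge|T|+3cn$.

Let $Q$ project onto the orthogonal complement of $P\mathbb R^{T'}$. The matrix $QP$ differs from $P$ by rank at most $s$, and its columns in $T'$ vanish. For large $n$, its restriction to $\mathbb R^T$ therefore has at least $2cn$ singular values above $\eta$.

Let $f$ be the density of $\nu$. Choose $M\ge1$ so that the set $A=\{u:|u|\le M,\ f(u)\le M\}$ has $\nu(A)\ge1-c/2$. Put $T_0=\{i\in T:X_i\in A\}$. With probability tending to 1, $|T\setminus T_0|\le cn$. In that case the restriction of $QP$ to $\mathbb R^{T_0}$ has at least $cn$ singular values above $\eta$.

Condition on $T$, on $T_0$, and on the entries outside $T_0$. The remaining entries have joint density at most $(2M)^n$ and lie in a ball of radius $M\sqrt n$. The event $\|QPX^n\|\le2\sigma\sqrt n$ confines their projection onto the span of the corresponding right singular vectors to a ball of radius $2\sigma\sqrt n/\eta$. If $2\sigma\le\eta$, its conditional probability is at most
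$$(2M^2e^{2\pi})^n\,(2\sigma/\eta)^{cn}.$$
For a small constant $\sigma$ this is at most $4^{-n}$. A union bound over the at most $2^n$ sets $T'$ completes the proof. □

### B. Proof of Theorem 2

Let $b\in\mathbb R^n$ be the constant vector whose entries equal the mean of $\nu$. We impose five conditions on a realization $x$ with support $T$. The constants are chosen in the order listed, so that each condition fails with probability at most $\epsilon/10$ for large $n$.

1. $|T|\le s$, $\|x\|\le K\sqrt n$ and $\|x-b\|\le K\sqrt n$. Here $K$ depends only on the source. Put $\gamma=\epsilon^2/(10K)$.

2. $\|\Pi_T(x-b)\|\le\gamma\sqrt n$, where $\Pi_T$ projects onto the span of the right singular vectors of $P|_{\mathbb R^T}$ with singular value at most $\eta$. Since
$$\mathbb E\bigl[\|\Pi_T(X^n-b)\|^2\mid T\bigr]=\operatorname{Var}(\nu)\operatorname{def}_\eta(T),$$
Theorem 3 and Markov's inequality provide a suitable $\eta\in(0,1]$.

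3. $\|1_Jx\|\le\gamma\eta\sqrt n$ whenever $|J|\le\delta n$. For every $M$,
$$\|1_Jx\|^2\le M^2\delta n+\sum_ix_i^2\,1\{|x_i|>M\}.$$
The law of large numbers therefore provides a suitable $\delta$.

4. Property (9) holds, with $\sigma$ from Lemma 5, decreased if necessary so that $2\sigma\le\gamma\eta$.

5. No other vector with at most $s$ nonzero entries has the same image under $P$.

Condition 5 holds almost surely for large $n$. By Chebotarëv's theorem [7], any $|\Omega|\ge s+1$ columns of $P$ are linearly independent. Let $|T'|\le s$. If $T\subset T'$, then $P$ is injective on $\mathbb R^{T'}$. Otherwise, take $i\in T\setminus T'$. Then $P\delta_i\notin P\mathbb R^{T'}$, so at most one value of $X_i$, given the other entries, puts $PX^n$ in $P\mathbb R^{T'}$. That event has probability zero.

Choose a compact set $\mathcal T$ of probability at least $1-\epsilon$ on which all five conditions hold. Let $x,x'\in\mathcal T$ have supports $T,T'$, and suppose that $z=x-x'$ satisfies $\|Pz\|\le2\sigma\sqrt n$.

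Condition 4 gives $|T'\setminus T|<\delta n$. Condition 3 for $x'$ then gives $\|1_{T^c}z\|\le\gamma\eta\sqrt n$, and hence $\|P1_Tz\|\le2\gamma\eta\sqrt n$. By the definition of $\Pi_T$,
$$\|z-\Pi_Tz\|\le\eta^{-1}\|P1_Tz\|+\|1_{T^c}z\|\le3\gamma\sqrt n .$$
Conditions 1 and 2 now yield
$$|\langle x-b,z\rangle|\le\|\Pi_T(x-b)\|\,\|z\|+\|x-b\|\,\|z-\Pi_Tz\|\le5K\gamma n .$$
The same bound holds with $x'$ in place of $x$. Therefore
$$\|z\|^2=\langle x-b,z\rangle-\langle x'-b,z\rangle\le10K\gamma n=\epsilon^2n.\tag{10}$$

Let $g(y)$ be the lexicographically least minimizer of $\|y-Px'\|$ over $x'\in\mathcal T$. This is a Borel map. For $x\in\mathcal T$, condition 5 gives $g(Px)=x$. If $\|e\|\le\sigma\sqrt n$, then $x'=g(Px+e)$ satisfies $\|P(x-x')\|\le2\sigma\sqrt n$, and (10) applies. □

## VII. Concluding Remarks

For sparse and finite-alphabet sources at prime blocklength, the rate needed for robust recovery does not depend on which frequencies are measured. Low-pass filters, unions of bands and arithmetically defined sets all attain the information dimension. The choice of frequencies can still affect the constants and the cost of decoding.

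Three questions are not settled here.

- Sources with both a continuous part and several atoms are not covered, and neither are singular sources. For the former, conditioning on the continuous coordinates destroys the shift symmetry used in Section IV.
- The proof of Theorem 3 is by compactness, so it gives no explicit value of $\sigma$ in Theorem 2.
- Our decoders use exhaustive search. We do not know which frequency sets allow efficient robust decoding at these rates.

## Appendix: Proof of Proposition 1

*Part 1.* Let $a\ne b$ be two letters, with probabilities $p_a,p_b>0$. Choose an even $D$ of order $\log n$ such that $(p_ap_b)^{D/2}n/D\to\infty$, and divide the coordinates into disjoint windows of length $D$. With probability tending to 1, some window reads $abab\cdots ab$ or $baba\cdots ba$.

Exchanging the two patterns in the first such window is a measure-preserving involution. For large $n$, every set of probability at least $2/3$ therefore contains an exchanged pair. The difference $z$ of this pair satisfies $\|z\|=|a-b|\sqrt D$. Summing a geometric series gives
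$$|\hat z(\omega)|\le\frac{2|a-b|}{\sqrt n\,|1+\zeta^\omega|}.$$
Since $R<1$, the quantity $|1+\zeta^\omega|$ is bounded below on $\Omega$, so $\|Pz\|=O(1)$. A decoder that is correct on both vectors has Lipschitz constant at least $\|z\|/\|Pz\|\ge c\sqrt{\log n}$.

*Part 2.* Take $\Omega=\{\omega:a\nmid\omega\}$. The kernel of $P$ consists of the vectors that are constant on each coset of the subgroup of order $a$. Thus $PX^n$ reveals exactly the differences within each coset, and the $n/a$ cosets are conditionally independent given $PX^n$.

The entries of a coset are not almost surely determined by their differences. For a finite alphabet, two constant patterns have the same differences. For a sparse source, the law of the coset has a nonzero absolutely continuous part, whereas the graph of any reconstruction rule has Lebesgue measure zero.

Hence there is $c_1>0$ such that, with probability at least $c_1$, the conditional law of a coset gives mass at least $c_1$ to the complement of every ball of radius $c_1$. Apply the law of large numbers first to the cosets, and then conditionally on $PX^n$. With probability tending to 1, any decoder errs by at least $c_1$ on a fixed positive fraction of the cosets. □
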